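# Rigidity of Coherent Local Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalable hierarchical forecaster predicts each time series from its own history and a small shared state, and its predictions should still add up along the hierarchy. The HiReD model of Paria et al. (2021) does this with one autoregressive filter, common to all series, plus series-specific offsets. We ask how much information the state must carry before any other design becomes possible. For independent Gaussian leaves, we show that every coherent forecaster with a $B$-bit state agrees, with high probability, with a model of this form on all but $O(4^B)$ leaves. The bound is tight in order and does not depend on the number of series or the history length. It follows from an inequality, valid also for incoherent forecasters, which charges each departure from a shared filter to either information or incoherence. We also determine the asymptotic trade-off between information, incoherence and accuracy. For a parent of $k$ leaves, the best coherent accuracy jumps from that of a shared filter to the Bayes optimum at $\frac12\log_2 k$ bits.

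## 1 Introduction

Forecasts for a hierarchy, such as products within categories, are often expected to be *coherent*: the forecast of an aggregate equals the sum of the forecasts of its parts. In large hierarchies they should also be *local*, so that forecasting one series does not require reading all the others. Each property is easy to obtain separately. Bottom-up aggregation is coherent, and a separate model for each series is local.

Paria et al. (2021) designed HiReD to have both, with coherence holding approximately. Its forecast is the sum of a time-varying autoregressive (TVAR) term and a basis decomposition (BD) term. Neural networks compute the TVAR filter and the basis from a shared state. A series' own history, however, enters only linearly, through a filter that is the same for every series.

They motivate this restriction by noting that a coherent rule which treats all histories alike must be additive. That argument leaves room for other designs. Different nodes may use different rules, coherence may be approximate, and the state may be computed from the histories themselves. For example, the leaves could use arbitrary nonlinear rules while the state tells their parent the total.

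**Problem Statement:** Allow arbitrary measurable rules at the nodes and an arbitrary shared state. 1) Must a coherent, or nearly coherent, local forecaster have the form of HiReD? 2) How much information does it take to depart from that form? 3) How much accuracy does this information buy?

We answer the first two questions with one inequality (Theorems 1 and 2). Letting $N$ leaves under a node depart from a shared filter costs about $\frac12\log_2 N$ bits, and the costs add over disjoint sub-trees. The state must therefore grow linearly with the number of categories in which any leaf is treated differently. Theorem 3 answers the third question with matching upper and lower bounds.

## 2 Related Work on Coherence and Linearity

Reconciliation and projection methods obtain coherence by combining forecasts from across the hierarchy (Wickramasuriya et al., 2019; Rangapuram et al., 2021). Regularization methods obtain it approximately (Han et al., 2021; Cristian et al., 2025). Zhao et al. (2026) distribute linear reconciliation among data owners and count the scalars exchanged, and Nguyen et al. (2026) study the information sets behind base forecasts. These works analyze particular procedures. We know of no earlier bound that applies to all coherent forecasters with a limited state.

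Without a state, exact coherence is Pexider's equation, whose measurable solutions are affine (Aczél, 1966). Its robust versions belong to linearity testing (Blum et al., 1993). Over the reals, Fleming & Yoshida (2020) test exact additivity, and Arora et al. (2023) allow approximate values at a loss that grows with the dimension. The many-point test over $\mathbb F_2$ is analyzed by Ben-Eliezer et al. (2024). We need a different regime, because a state can select a rare event on which the equation holds. We must therefore find how fast the acceptance probability tends to zero.

Our proof borrows three techniques: Hermite analysis of a Gaussian linearity test (Khot & Moshkovitz, 2013), the strategy of extending a small-distance estimate by random restrictions (Bhattacharyya et al., 2010), and the Fourier proof of the Kolmogorov–Rogozin inequality (Esseen, 1968). Our model resembles computation broadcast (Sun & Jafar, 2019). There the receivers' outputs are prescribed, whereas ours need only add up.

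## 3 Problem Setting

The hierarchy is a rooted tree with $n$ leaves, and $\mathcal L(v)$ is the set of leaves under node $v$. The $H$-step history of $v$ is $Y_v=\sum_{i\in\mathcal L(v)}Y_i\in\mathbb R^H$, and $Y$ collects the leaf histories. We use sums, which differ from the means in Paria et al. (2021) only by a rescaling. Logarithms are natural unless marked.

A *cut* $\mathcal P$ is a set of nodes whose leaf sets partition the leaves into *groups* of size at least two. The root alone is a cut.

**Local Forecasters.** A *state* is a countably valued random variable $Z$, computed from $Y$ and independent randomness. Its mutual information $I(Y;Z)$ is at most its entropy. A *local forecaster* outputs $\hat y_v=f_v(Y_v,Z)\in\mathbb R$ for arbitrary Borel functions $f_v$. Its *gap* at $v$ is

$$\Gamma_v=\hat y_v-\sum_{i\in\mathcal L(v)}\hat y_i ,$$

and it is coherent if all gaps vanish almost surely. It has *HiReD form* if

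$$\hat y_v=\underbrace{\langle a(Z),Y_v\rangle}_{\text{TVAR}}+\underbrace{b_v(Z)}_{\text{BD}},\qquad b_v=\sum_{i\in\mathcal L(v)}b_i. \tag{1}$$

We do not limit the number of basis functions used to express the offsets $b_v$.

**Assumption 1.** The leaf histories are independent, and $Y_i\sim\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma\preceq\Sigma_i\preceq\kappa\Sigma$ for some $\Sigma\succ0$ and some integer $\kappa\ge1$.

This assumption is in force throughout. The basis-plus-noise model analyzed by Paria et al. (2021) satisfies it with $\kappa=1$. Independent stationary Gaussian series with spectral densities in $[s,\kappa s]$, $s>0$, satisfy it for every $H$.

**Free Context.** Covariates and common factors may be shared at no charge, provided Assumption 1 holds conditionally on them. The same is true of the full histories of selected leaves. We subtract their histories and forecasts from their ancestors and apply the results to the remaining tree.

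This covers the representative series of HiReD, which can be taken to be leaves. Their selection rule (Gillis & Vavasis, 2013) repeatedly maximizes a residual norm, and a mean of leaves never has a larger residual than all of those leaves.

## 4 Rigidity of Local Forecasters

Our first result does not assume coherence. Here and below, $c>0$ is a constant depending only on $\kappa$.

**Theorem 1.** *For every local forecaster, cut $\mathcal P$ and resolution $\tau>0$, there are filters $a_p(Z)$ and offsets $b_i(Z)$ such that the soft counts*

$$N_p=\sum_{i\in\mathcal L(p)}\min\Big\{1,\ \frac{(\hat y_i-\langle a_p(Z),Y_i\rangle-b_i(Z))^2}{\tau^2}\Big\}$$

*satisfy*

$$\frac12\sum_{p\in\mathcal P}\mathbb E\log\big(1+c\,\mathbb E[N_p\mid Z]\big)\ \le\ \underbrace{I(Y;Z)}_{\text{information}}+\underbrace{\sum_{p\in\mathcal P}\mathbb E\log\big(1+\Gamma_p^2/\tau^2\big)}_{\text{incoherence}}. \tag{2}$$

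Under exact coherence, closeness improves to equality and one filter serves the whole tree.

**Theorem 2.** *For every coherent local forecaster and cut $\mathcal P$, there is a forecaster of HiReD form, with the same state, such that the number $N_p$ of leaves in $\mathcal L(p)$ where the two forecasts differ satisfies*

$$\frac12\sum_{p\in\mathcal P}\mathbb E\log\big(1+c\,\mathbb E[N_p\mid Z]\big)\le I(Y;Z). \tag{3}$$

*If $Z$ takes at most $2^B$ values and the cut is the root, the total number $N$ of differing leaves satisfies $\Pr(N\ge t)\le 2^B/\sqrt{ct}$ for all $t>0$.*

Proofs are in Appendices A.3 and A.4. By (3), the expected number of groups containing even one differing leaf is at most $2I(Y;Z)/\log(1+c)$.

**Tightness.** Suppose each $p\in\mathcal P$ is the parent of $k$ leaves. Let each leaf output 1 if its last observation exceeds its mean, and 0 otherwise. Let $Z$ list the group totals $Z_p$, from which every aggregate obtains a coherent forecast. Each group contributes $\frac12\log k+O(1)$ to $I(Y;Z)$.

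A nonzero filter almost surely matches none of these outputs, and the zero filter gives $\mathbb E[N_p\mid Z]\ge\min(Z_p,k-Z_p)$. So (3) is tight up to an additive constant per group.

**Real-Valued States.** Suppose a coherent forecaster has a state in $[-1,1]^R$, and its forecasts are $\Lambda$-Lipschitz in that state for the maximum norm. Rounding the state to $\lceil\Lambda n/\tau\rceil^R$ values moves each forecast by at most $\tau/n$. For the rounded forecaster, the right side of (2) is at most $R\log\lceil\Lambda n/\tau\rceil+9/4$. Each real coordinate is thus worth only logarithmically many bits.

## 5 The Trade-off Between Information, Coherence and Accuracy

In this section $\mathcal P$ consists of $m$ nodes, each the parent of $k$ leaves, and $\mu_i=0$. The conditional mean of the next value of leaf $i$ given $Y$ is $\langle\alpha_i,Y_i\rangle$, with $\|\alpha_i\|_{\Sigma_i}^2:=\alpha_i^\top\Sigma_i\alpha_i\le1$. All groups have the same list of pairs $(\alpha_i,\Sigma_i)$. Define

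$$\mathcal R=\frac1n\sum_i\mathbb E\big(\hat y_i-\langle\alpha_i,Y_i\rangle\big)^2,\qquad V=\min_a\frac1k\sum_{i\in\mathcal L(p)}\|\alpha_i-a\|_{\Sigma_i}^2\le1 .$$

Thus $\mathcal R$ is the excess mean squared error at the leaves, and $V$ is its value for the best fixed shared filter $a^*$.

For example, take $H\ge2$ and unit-variance AR(1) leaves with coefficients $\phi$ and $-\phi$ in equal numbers. The best shared filter puts weight $\phi^2$ on lag two. Its mean squared error is $1-\phi^4$, against a Bayes error of $1-\phi^2$.

**Theorem 3.** *Let $k\to\infty$ with $\kappa$ fixed. The following hold uniformly in $m$, $H$, the tree and the leaf parameters.*

*(a) Fix $\beta\ge0$ and $0\le\gamma<1$. Over local forecasters with $I(Y;Z)\le\frac\beta2m\log k$ and $\mathbb E\Gamma_p^2\le k^\gamma$ for all $p\in\mathcal P$,*

$$\inf\mathcal R=V\cdot\max\Big\{0,\ 1-\frac{\beta}{1-\gamma}\Big\}+o(1). \tag{4}$$

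*For exactly coherent forecasters, (4) holds with $\gamma=0$.*

*(b) Let $m=1$. Over coherent local forecasters whose state takes at most $M$ values, $\inf\mathcal R=V-o(1)$ if $M/\sqrt k\to0$, and $\inf\mathcal R=o(1)$ if $M/\sqrt k\to\infty$.*

Below the threshold in (b), no architecture improves asymptotically on one linear filter. Above it, coherence and locality cost nothing.

The proof is in Appendix A.5. The upper bounds use the following procedure, in which $[x]_\delta$ is the multiple of $\delta$ nearest to $x$.

> **Algorithm 1: Quantized Corrections**
>
> **Input:** step $\delta$ and a set of *active* groups.
>
> 1. Put $u_i=\langle\alpha_i-a^*,Y_i\rangle$ in active groups and $u_i=0$ elsewhere.
> 2. Let $Z$ record the active groups and the totals $\zeta_p=\sum_{i\in\mathcal L(p)}[u_i]_\delta$.
> 3. Leaf $i$ outputs $\langle a^*,Y_i\rangle+[u_i]_\delta$.
> 4. Every other node $v$ outputs $\langle a^*,Y_v\rangle+\sum_{p\in\mathcal P:\,\mathcal L(p)\subseteq\mathcal L(v)}\zeta_p$.

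## 6 Conclusion

With a small state, locality and coherence force the shared-filter form of HiReD on all but a few leaves. Departing from it costs about $\frac12\log_2 N$ bits for $N$ leaves in a group, and quantized corrections attain this rate.

Our constants are not optimized, and the accuracy bounds concern the leaf level. Some distributional assumption is necessary. If $H=1$ and the leaves take values in $\{0,1,\sqrt2\}$, their sum reveals how many take each value, so any common leaf rule can be made coherent without a state. We leave count data and probabilistic forecasts open.

## A Theory

The standard facts (F1)–(F5) are collected in A.6. For a real random variable $U$, put

$$\|U\|_*=\big(\mathbb E\min(1,U^2)\big)^{1/2}.$$

This satisfies the triangle inequality and metrizes convergence in probability. If $U'$ is an independent copy of $U$, conditioning on $U'$ gives

$$\inf_b\|U-b\|_*\le\|U-U'\|_*. \tag{5}$$

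### A.1 Stability for Two Leaves

Let $G\sim\mathcal N(0,I_H)$, and let $\Delta(f)$ be the infimum of $\|f(G)-\ell(G)\|_*$ over affine functions $\ell$. For $s,t\ge0$ with $s+t\le1$, take independent $A,A'\sim\mathcal N(0,sI)$, $B,B'\sim\mathcal N(0,tI)$ and $X\sim\mathcal N(0,(1-s-t)I)$. Define

$$\square_{s,t}f=f(X+A+B)-f(X+A+B')-f(X+A'+B)+f(X+A'+B').$$

Each of the four *corners* is standard Gaussian. Write $\square=\square_{1/2,1/2}$ and $\rho(f)=\sup_{s,t}\|\square_{s,t}f\|_*$.

**Lemma 1.** *Every Borel $f$ satisfies $\Delta(f)\le5\|\square f\|_*+108\,\Delta(f)^{4/3}$.*

*Proof.* Subtracting an affine function changes neither $\Delta(f)$ nor $\epsilon:=\|\square f\|_*$. It therefore suffices to show $\Delta(f)\le5\epsilon+108\delta^{4/3}$, where $\delta=\|f(G)\|_*$.

Let $u$ be $f$ clipped to $[-1,1]$, and let $E=\{|f|>1\}$ and $F=\{|f|>1/6\}$. Then $\Pr(G\in F)\le36\delta^2$. Two distinct corners have correlation $0$ or $1/2$. By (F1), the event $\mathcal B$ that at least two corners lie in $F$ has probability at most $6(36\delta^2)^{4/3}\le\eta^2$, where $\eta=27\delta^{4/3}$.

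Outside $\mathcal B$ there are two cases. If no corner is in $E$, then $\square u=\square f$ and $|\square u|\le4$. Otherwise one corner is in $E$ and the other three are outside $F$, so $|\square f|\ge1/2$ and $|\square u|\le3/2$. In both cases $|\square u|\le4\min(1,|\square f|)$. Hence

$$\|\square u\|_2\le4\epsilon+4\eta,\qquad \Pr(G\in E)\le\Pr(|\square f|\ge\tfrac12)+\eta^2\le4\epsilon^2+\eta^2 .$$

Let $u=\sum_ju_j$ be the Hermite expansion, and put $\ell=u_0+u_1$. By (F2),

$$\|\square u\|_2^2=\sum_{j\ge2}(4-8\cdot2^{-j})\|u_j\|_2^2\ge2\|u-\ell\|_2^2.$$

Since $f=u$ outside $E$, we get $\Delta(f)\le\|u-\ell\|_2+\Pr(G\in E)^{1/2}\le5\epsilon+4\eta$. ∎

Lemma 1 is informative only when $\Delta(f)$ is already small. We remove this restriction by passing continuously from small scales to large ones.

**Lemma 2.** *Every Borel $f$ satisfies $\Delta(f)\le C_0\rho(f)$, where $C_0=12\cdot216^3$.*

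*Proof.* Both sides are continuous under convergence in probability, so we may assume $f$ is Lipschitz. Write $\rho=\rho(f)$ and $f_{t,x}(w)=f(\sqrt{1-t}\,x+\sqrt t\,w)$. For a standard Gaussian $X$, put

$$d_t=\Delta(f_{t,X}),\qquad\psi(t)=(\mathbb E d_t^2)^{1/2}.$$

Since $|\Delta(g)-\Delta(h)|\le\|g(G)-h(G)\|_*$, the function $\psi$ is continuous on $[0,1]$. Also $\psi(0)=0$ and $\psi(1)=\Delta(f)$.

The Gaussian average over $x$ of $\|\square f_{t,x}\|_*^2$ equals $\|\square_{t/2,t/2}f\|_*^2\le\rho^2$. Lemma 1 and Jensen's inequality give

$$\mathbb E d_t\le5\rho+108\psi(t)^{4/3}.$$

Next let $g=f_{t,x}-f_{t,x'}$, and let $G'$ be an independent copy of $G$. Adding a constant does not change $\Delta$, so (5) gives

$$|\Delta(f_{t,x})-\Delta(f_{t,x'})|\le\|g(G)-g(G')\|_*.$$

Squaring and averaging over independent Gaussian $x,x'$ yields $2\operatorname{Var}d_t\le\|\square_{1-t,t}f\|_*^2\le\rho^2$. Combining the two bounds,

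$$\psi(t)\le6\rho+108\psi(t)^{4/3}.$$

Thus $\psi(t)\le216^{-3}$ implies $\psi(t)\le12\rho$. If $12\rho<216^{-3}$, then $\psi$ never takes the value $216^{-3}$, and continuity gives $\psi(1)\le12\rho$. Otherwise $\Delta(f)\le1\le C_0\rho$. ∎

Now fix Borel functions $f_i:\mathbb R^H\to\mathbb R$, and define

$$\Delta_i(a)=\inf_b\|f_i(Y_i)-\langle a,Y_i\rangle-b\|_* .$$

For $i\ne j$, let $(Y_i',Y_j')$ be a conditionally independent copy of $(Y_i,Y_j)$ given $Y_i+Y_j$. Put

$$U_{ij}=f_i(Y_i)+f_j(Y_j)-f_i(Y_i')-f_j(Y_j'),\qquad\epsilon_{ij}=\|U_{ij}\|_* .$$

**Lemma 3.** *(i) $\inf_a\Delta_i(a)\le4\kappa C_0\epsilon_{ij}$. (ii) For every $a$, $\Delta_i(a)\le2\kappa(\epsilon_{ij}+\Delta_j(a))$.*

*Proof.* By Gaussian regression, $Y_i'$ is an affine function of $Y_i+Y_j$ plus noise independent of $(Y_i,Y_j)$. Fixing a suitable value of that noise gives a Borel $h$ with

$$\|f_i(Y_i)+f_j(Y_j)-h(Y_i+Y_j)\|_*\le\epsilon_{ij}.$$

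After centering both histories and applying one linear map to both, we may assume $\Sigma_i=I$ and $\Sigma_j\succeq I/\kappa$.

For $0\le r\le1/\kappa$, take independent $W,W'\sim\mathcal N(0,rI)$, $X_i\sim\mathcal N(0,(1-r)I)$ and $X_j\sim\mathcal N(0,\Sigma_j-rI)$. The pairs $(X_i+W,X_j+W')$ and $(X_i+W',X_j+W)$ both have the law of $(Y_i,Y_j)$, and they have the same sum. Therefore

$$\big\|[f_i(X_i+W)-f_i(X_i+W')]-[f_j(X_j+W)-f_j(X_j+W')]\big\|_*\le2\epsilon_{ij}. \tag{6}$$

(i) In $\square_{s,t}f_i$, write $B$ and $B'$ as sums of $\kappa$ independent $\mathcal N(0,(t/\kappa)I)$ vectors, and change $B$ into $B'$ one summand at a time. This expresses $\square_{s,t}f_i$ as a sum of $\kappa$ terms of the form

$$[f_i(X_i+W)-f_i(X_i+W')]-[f_i(\tilde X_i+W)-f_i(\tilde X_i+W')].$$

Here $X_i$ and $\tilde X_i$ each have law $\mathcal N(0,(1-t/\kappa)I)$ and are independent of $(W,W')$. Applying (6) twice with the same $X_j$ bounds each term by $4\epsilon_{ij}$. So $\rho(f_i)\le4\kappa\epsilon_{ij}$, and Lemma 2 applies.

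(ii) Subtracting $\langle a,\cdot\rangle$ from both functions leaves (6) unchanged, so assume $a=0$. The second bracket in (6) then has $\|\cdot\|_*\le2\Delta_j(0)$. Take $r=1/\kappa$ and change $G$ into an independent copy $G'$ in $\kappa$ steps. This gives $\|f_i(G)-f_i(G')\|_*\le2\kappa(\epsilon_{ij}+\Delta_j(0))$. Now use (5). ∎

### A.2 Anti-Concentration of the Gap

**Lemma 4.** *For $k\ge2$ leaves and any Borel $f_0$, let $\Gamma=f_0(\sum_iY_i)-\sum_if_i(Y_i)$ and $D=\inf_a\sum_i\Delta_i(a)^2$. There is $c_0=c_0(\kappa)>0$ such that*

$$\mathbb E\frac1{1+\Gamma^2}\le(1+c_0D)^{-1/2}.$$

*Proof.* **Step I:** We first choose a matching of the leaves. Let $j$ minimize $\sigma_j=\sum_{i\ne j}\epsilon_{ij}^2$, and put $\delta=\inf_a\Delta_j(a)$. Lemma 3(i) gives $\delta\le4\kappa C_0\epsilon_{ij}$ for every $i\ne j$. Applying Lemma 3(ii) along a minimizing sequence for $\Delta_j$ gives

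$$D\le\delta^2+4\kappa^2\sum_{i\ne j}(\epsilon_{ij}+\delta)^2\le C_1\sigma_j,$$

where $C_1$ depends only on $\kappa$.

A uniformly random matching with $\lfloor k/2\rfloor$ pairs contains any given pair with probability at least $1/k$. Hence some matching $\mathcal M$ satisfies

$$Q:=\sum_{e\in\mathcal M}\epsilon_e^2\ \ge\ \frac1{2k}\sum_i\sigma_i\ \ge\ \frac{D}{2C_1}.$$

If $Q=0$ the claim is trivial, so assume $Q>0$.

**Step II:** Condition on the sum of each matched pair, and on the unmatched history if there is one. This fixes $f_0(\sum_iY_i)$ and leaves the pairs independent. For $e=\{i,j\}$ and $\omega\in\mathbb R$, let

$$\chi_e=\mathbb E\big[e^{\mathrm i\omega(f_i(Y_i)+f_j(Y_j))}\mid Y_i+Y_j\big].$$

The $\chi_e$ are independent, and $\mathbb E|\chi_e|^2=\mathbb E\cos(\omega U_e)$. Using $\sqrt x\le e^{(x-1)/2}$,

$$|\mathbb Ee^{\mathrm i\omega\Gamma}|\le\prod_{e\in\mathcal M}\mathbb E|\chi_e|\le\exp\Big(-\sum_{e\in\mathcal M}\mathbb E\sin^2(\omega U_e/2)\Big).$$

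Define a probability measure on $\mathbb R\setminus\{0\}$ by $\nu(dv)=Q^{-1}\sum_{e\in\mathcal M}\min(1,v^2)\Pr(U_e\in dv)$. Put $\xi(\omega,v)=|\sin(\omega v/2)|/\min(1,|v|)$. The exponent above equals $-Q\int\xi^2\,d\nu$, so Jensen's inequality gives

$$|\mathbb Ee^{\mathrm i\omega\Gamma}|\le\int e^{-Q\xi(\omega,v)^2}\,\nu(dv). \tag{7}$$

**Step III:** Let $\omega$ have density $\frac12e^{-|\omega|}$, whose characteristic function is $1/(1+x^2)$. Fix $v\neq0$. If $\xi(\omega,v)\le s$, then $\omega$ lies within $r=\pi s\min(1,|v|)/|v|$ of the lattice $(2\pi/|v|)\mathbb Z$.

The sum of a unimodal density over a shifted lattice is at most its maximum plus the reciprocal of the spacing. Hence

$$\Pr(\xi\le s)\le2r\Big(\frac12+\frac{|v|}{2\pi}\Big)\le(\pi+1)s.$$

So $\xi$ stochastically dominates a uniform variable on $[0,1/(\pi+1)]$. Average (7) over $\omega$, and use $(\pi+1)^2\le18$ and $e^{-x}\le(1+2x/3)^{-3/2}$:

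$$\mathbb E\frac1{1+\Gamma^2}\le\int_0^1e^{-Qs^2/18}ds\le\int_0^1\Big(1+\frac{Qs^2}{27}\Big)^{-3/2}ds=\Big(1+\frac Q{27}\Big)^{-1/2}.$$

Take $c_0=1/(54C_1)$. ∎

### A.3 Proof of Theorem 1 - Information and Incoherence

Fix $z$ with $\Pr(Z=z)>0$. Let $P$ be the law of $Y$ and $P_z$ its law given $Z=z$, with expectations $\mathbb E_P$ and $\mathbb E_z$. Under both laws we use the fixed functions $f_v(\cdot,z)$.

Let $\iota(z)=\mathrm{KL}(P_z\|P)$, and let $\iota_p(z)$ be the divergence between the marginals on $\mathcal L(p)$. Since $P$ is a product measure and $P_z\le P/\Pr(Z=z)$,

$$\sum_{p\in\mathcal P}\iota_p(z)\le\iota(z)\le\log\frac1{\Pr(Z=z)},\qquad\mathbb E\,\iota(Z)=I(Y;Z). \tag{8}$$

**Step I:** We choose the filter and offsets. For $\tau\ge0$, let $D_p(\tau)$ be the infimum of $\mathbb E_PN_p$ over $(a,b)$. At $\tau=0$, $N_p$ counts the leaves with nonzero residual. We claim that the infimum is attained for $\tau>0$, and that some $(a,b)$ achieves, at $\tau=0$, a value at most $\liminf_{\tau\downarrow0}D_p(\tau)$.

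Take positive $\tau_r\to\tau$ and parameters $(a^r,b^r)$ whose values are within $1/r$ of $D_p(\tau_r)$. Pass to a subsequence on which $a^r$ and each $b_i^r$ either converge or tend to infinity in norm.

If $(a^r,b_i^r)$ diverges, the residual of leaf $i$ tends to infinity in probability, because $\Sigma_i\succ0$. Its expected contribution then tends to the maximal value 1. If $(a^r,b^r_i)$ converges, Fatou's lemma bounds the contribution at the limit. Taking the limits of the convergent parameters, and zero for the others, proves both claims.

**Step II:** For $\tau>0$, let $(a_p(z),b_i(z))$ attain $D_p(\tau)$, and put

$$J_p=\iota_p(z)+\mathbb E_z\log(1+\Gamma_p^2/\tau^2).$$

Apply (F3) on $\mathcal L(p)$ with $g=-\log(1+\Gamma_p^2/\tau^2)$, and Lemma 4 to the functions $f_v(\cdot,z)/\tau$. This gives

$$\tfrac12\log\big(1+c_0D_p(\tau)\big)\le J_p. \tag{9}$$

**Step III:** We transfer the count from $P$ to $P_z$. Under $P$, $N_p$ is a sum of independent variables in $[0,1]$, so $\log\mathbb E_Pe^{N_p}\le(e-1)\mathbb E_PN_p$. By (F3) and (9),

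$$\mathbb E_zN_p\le\iota_p+2D_p(\tau)\le\Big(\frac12+\frac2{c_0}\Big)\big(e^{2J_p}-1\big).$$

With $c=(1+4/c_0)^{-1}$, this reads

$$\tfrac12\log\big(1+2c\,\mathbb E_zN_p\big)\le J_p. \tag{10}$$

Summing over $p$, averaging over $z$ and using (8) proves (2). ∎

### A.4 Proof of Theorem 2 - Exact Coherence

**Step I:** Fix $z$ as before. Now $J_p=\iota_p(z)$ for every $\tau>0$. Let $\tau\downarrow0$ in (9) and use Step I of A.3. We obtain $a_p$ and $b_i$ whose exact disagreement count satisfies $\mathbb E_PN_p\le(e^{2\iota_p}-1)/c_0$. Step III then gives (10) for this count.

**Step II:** We make the filters equal. Call a leaf $i\in\mathcal L(p)$ *regular* if $\hat y_i=\langle a_p,Y_i\rangle+b_i$. Suppose $i\in\mathcal L(p)$ and $j\in\mathcal L(p')$ are both regular, $a_p\ne a_{p'}$, and the gap at the root is zero. Then $\langle a_p-a_{p'},Y_i\rangle$ equals a fixed function of $Y_i+Y_j$ and the other leaves.

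Given those variables, $Y_i$ is a nondegenerate Gaussian under $P$. So this event is $P$-null, and hence $P_z$-null.

For each distinct value $a$ among the $a_p$, let $\mathcal E_a$ be the event that some group with filter $a$ has a regular leaf. We have shown that these events are disjoint up to $P_z$-null sets. Let $a(z)$ be a value maximizing $P_z(\mathcal E_a)$.

If $a_p\ne a(z)$, then $P_z(\mathcal E_{a_p})\le1/2$, so $\mathbb E_zN_p\ge|\mathcal L(p)|/2$. Replacing $a_p$ by $a(z)$ therefore at most doubles $\mathbb E_zN_p$. For the resulting forecaster of form (1), inequality (10) gives

$$\tfrac12\log(1+c\,\mathbb E_zN_p)\le\iota_p(z).$$

Together with (8), this proves (3).

**Step III:** For the root cut, (8) gives $c\,\mathbb E_zN\le\Pr(Z=z)^{-2}$. By Markov's inequality and $\min(1,x)\le\sqrt x$,

$$\Pr(N\ge t)\le\sum_z\Pr(Z=z)\sqrt{\mathbb E_zN/t}\le2^B/\sqrt{ct}.\qquad∎$$

### A.5 Proof of Theorem 3 - Optimal Accuracy

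**Step I:** We show that a group close to a shared filter has excess error at least about $V$. Take $\tau=k^{\gamma/2}\ge1$, with $\gamma=0$ in part (b), and use the parameters from A.3. Fix $0<\eta<1$ and $T\ge1$. Call $(p,z)$ *rigid* if $\mathbb E_zN_p\le\eta k^{1-\gamma}$.

Write

$$r_i=\hat y_i-\langle a_p,Y_i\rangle-b_i,\qquad e_i=\langle\alpha_i-a_p,Y_i\rangle-b_i,\qquad\varphi(x)=\min(T^2,x^2).$$

The excess error at leaf $i$ is $(e_i-r_i)^2$. The function $\varphi$ is $2T$-Lipschitz with values in $[0,T^2]$, so

$$(e_i-r_i)^2\ge\varphi(e_i)-2T^2\min(1,|r_i|).$$

For rigid $(p,z)$, Cauchy–Schwarz gives

$$\frac1k\sum_i\mathbb E_z\min(1,|r_i|)\le(\tau^2\mathbb E_zN_p/k)^{1/2}\le\sqrt\eta.$$

By (F4), the average of $\mathbb E_z\varphi(e_i)$ over the group is at least the average of $\mathbb E_P\varphi(e_i)$ minus $T^2\sqrt{\iota_p/(2k)}$.

Under $P$, $e_i$ is Gaussian with standard deviation $s_i=\|\alpha_i-a_p\|_{\Sigma_i}$. Centering it or reducing its variance can only decrease $\mathbb E_P\varphi(e_i)$. Since $\varphi(x)\ge x^2-x^4/T^2$,

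$$\mathbb E_P\varphi(e_i)\ge s^2-3s^4/T^2\qquad\text{for all }0\le s\le s_i.$$

If $\|a_p\|_\Sigma\ge2$, then every $s_i\ge1$, and we take $s=1$. Otherwise every $s_i\le3\sqrt\kappa$, and we take $s=s_i$. In either case the group average is at least $V-243\kappa^2/T^2$.

Now draw $p$ uniformly from $\mathcal P$ and $z$ from the law of $Z$. Discarding the non-rigid pairs and using (8) gives

$$\mathcal R\ge V\Pr(\text{rigid})-\frac{243\kappa^2}{T^2}-2T^2\sqrt\eta-T^2\sqrt{\frac{I(Y;Z)}{2mk}}. \tag{11}$$

**Step II:** We prove the lower bounds. In part (a), the mean of $J_p$ is at most $\frac\beta2\log k+\log2$. By (10) and Markov's inequality,

$$\Pr(\text{not rigid})\le\frac{\beta\log k+2\log2}{\log(1+c\eta k^{1-\gamma})}=\frac\beta{1-\gamma}+o(1).$$

In part (b), (8) and (10) show that a non-rigid $z$ has probability at most $(c\eta k)^{-1/2}$. So $\Pr(\text{not rigid})\le M/\sqrt{c\eta k}$, which tends to zero when $M=o(\sqrt k)$.

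In both cases $I(Y;Z)=O(m\log k)$, so the last term of (11) vanishes in the limit. Let $k\to\infty$, then $\eta\to0$, then $T\to\infty$.

**Step III:** We prove the upper bound in (a). For $\beta=0$, use $a^*$ with a constant state. Otherwise fix $q\in[0,1]$ with $q<\beta/(1-\gamma)$, and activate each group with probability $q$, independently of the data.

For $\gamma=0$, run Algorithm 1 with $\delta=1/\log k$. The result is exactly coherent. For $\gamma>0$, omit the rounding at the leaves and set $\zeta_p=[\sum_{i\in\mathcal L(p)}u_i]_\delta$ with $\delta=k^{\gamma/2}$. Then $\Gamma_p^2\le k^\gamma/4$. In both cases $\mathcal R\le(1-q)V+o(1)$.

In an active group the $u_i$ are independent and symmetric, and $|[x]_\delta|\le2|x|$. So the integer $\zeta_p/\delta$ has second moment at most $4k/\delta^2$. By (F5), the entropy of $Z$ is at most

$$m\Big(\log2+q\Big(\frac{1-\gamma}2+o(1)\Big)\log k\Big),$$

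which is within the budget for large $k$. Let $q$ approach $\min\{1,\beta/(1-\gamma)\}$.

**Step IV:** For (b), the filter $a^*$ always attains $V$. Suppose $\lambda=M/\sqrt k\to\infty$, and take $\delta=\lambda^{-1/2}$. Compute the $u_i$ and $\zeta_p$ as though the group were active. Activate it exactly when $|\zeta_p/\delta|\le M/2-1$, so that the state takes at most $M$ values.

By Chebyshev's inequality, the group is inactive with probability $O(1/\lambda)$. Since $\mathbb Eu_i^4=3(\mathbb Eu_i^2)^2$, Cauchy–Schwarz gives

$$\mathcal R\le\delta^2/4+\sqrt3\,V\,\Pr(\text{inactive})^{1/2}\to0.\qquad∎$$

### A.6 Review of Gaussian and Information Inequalities

Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $rI$, where $0\le r\le1$. The first two facts are in O'Donnell (2014, Chapters 10–11).

**(F1) Hypercontractivity.** For every Borel set $F$, $\Pr(G\in F,\,G'\in F)\le\Pr(G\in F)^{2/(1+r)}$.

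**(F2) Hermite expansion.** If $u\in L^2$ has Hermite components $u_j$ of degree $j$, then $\mathbb E\,u(G)u(G')=\sum_jr^j\|u_j\|_2^2$.

The next two facts are in Boucheron et al. (2013, Chapters 2 and 4).

**(F3) Variational inequality.** If $g$ is bounded above, then $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$.

**(F4) Change of measure.** If $S$ is, under $P$, an average of $k$ independent variables in $[0,L]$, then $|\mathbb E_QS-\mathbb E_PS|\le L\sqrt{\mathrm{KL}(Q\|P)/(2k)}$. This combines (F3) with Hoeffding's lemma.

The last fact is in Cover & Thomas (2006, Chapter 8).

**(F5) Entropy of an integer variable.** An integer-valued variable with second moment at most $s^2$ has entropy at most $\frac12\log\big(2\pi e(s^2+\frac1{12})\big)$.
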